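# Degree Lower Bounds for Consensus Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Random consensus robust PCA (R2PCA) recovers a generic rank-$r$ matrix from adversarially placed errors by finding vanishing determinants among the uncorrupted entries. It tolerates a fraction of order $1/r$ of errors per row. We ask how much can be gained by replacing the determinant with an arbitrary polynomial.

For $d\times n$ matrices and every $p\in(0,1]$, we exhibit a pattern with at most a fraction $p$ of errors in each row and column. On this pattern every polynomial test, and every rational formula for a corrupted entry in terms of the clean ones, has degree $\Omega\big(pr^2/(1+\log(dn/r^2))\big)$. This holds even when the pattern is known. The bound is tight up to a constant factor when $33r\le d,n=O(r)$ and $1/r\le p\le 1/40$. For $n\times n$ matrices with $n<2r$, we show that corrupting only the diagonal forces degree at least $(2r-n)^3/(12n)$. These bounds are unconditional. They concern degree, not running time.

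## 1 Introduction

Tasks such as background segmentation require splitting a data matrix $M$ into a low-rank part $L$ and a sparse part $S$. Convex methods do this when $L$ is incoherent [2, 3]. Pimentel-Alarcón and Nowak [1] showed that general position can take the place of incoherence. Their algorithm, R2PCA, samples $(r+1)\times(r+1)$ submatrices until one is singular. Such a submatrix is almost surely uncorrupted, and it yields a vector orthogonal to the principal subspace.

This strategy needs an uncorrupted submatrix to exist. For $n\times n$ matrices with $n\ge 2r$, a fraction $O(\log(n/r)/r)$ of errors can touch them all [5, 6]. However, determinants are not the only relations among the entries of a low-rank matrix. Corrupting the diagonal of a $3\times3$ matrix of rank one spoils every $2\times2$ minor, yet

$$M_{12}M_{23}M_{31}-M_{13}M_{32}M_{21}=0$$

still holds. Relations of this kind underlie algebraic matrix completion [4]. One might therefore hope that slightly more elaborate tests would carry consensus methods far past the fraction $1/r$.

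We show that they cannot. Up to a logarithmic factor, tolerating a fraction $p$ of errors requires degree $pr^2$.

The same polynomials have been studied as equations for non-rigid matrices [7, 8]. Gesmundo, Hauenstein, Ikenmeyer and Landsberg [8] noted the lower bound $r+1$ on their degree, and computed exact degrees in cases with $(n-r)^2-1$ errors. For $r=\varepsilon n$ and a fixed pattern of $n^{1+\gamma}$ errors, $0<\gamma<1$, they conjectured that the least degree is polynomial in $n$. Kumar and Volk [9] proved the upper bound $n^3$ for $\varepsilon<1/25$.

We know of no earlier superlinear lower bound in that regime. For the worst pattern, our results give $\Omega(n^{1+\gamma})$ for every fixed $\varepsilon$, and $\Omega(n^2)$ for $\varepsilon>1/2$. Other known lower bounds measure different quantities, such as the number of terms [10] or the degree of sum-of-squares refutations in the unknown factors [11].

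**Organization of the paper.** Section 2 states the model and the results. Section 3 introduces the main tool, and Section 4 discusses the scope of the bounds. The theorems are proved in Appendices A–C, and the matching upper bounds in Appendix D.

## 2 Model and Main Results

Let $M=L+S\in\mathbb R^{d\times n}$, where $L$ has rank $r$, with $1\le r<\min(d,n)$, and $S$ has support $T$. The model of [1] assumes:

- **A1.** The column space $U$ of $L$ has a density on the Grassmannian.
- **A2.** Given $U$, the columns of $L$ are independent and have densities on $U$.
- **A3.** The nonzero entries of $S$ are drawn independently from densities on $\mathbb R$.
- **A4.** For some $\alpha\ge1$, each row has at most $\frac{n-r}{2(r+1)^\alpha}$ errors, and each column at most $\frac{d-r}{2(r+1)^{\alpha-1}}$.

Under A1–A4, R2PCA recovers $L$ in at most $(d+n-r)2^{(r+1)^{2-\alpha}}$ expected iterations. To go beyond A4, call $T$ **$p$-sparse** if it has at most $pn$ positions in each row and at most $pd$ in each column.

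Let $X=(x_{ij})$ be a matrix of variables. Write $I_\rho$ for the polynomials that vanish on all matrices of rank at most $\rho$. Call a polynomial **clean** if it involves no variable in $T$. We consider three objects, all of which may depend on $T$.

- A **test** is a nonzero polynomial $f$ such that $f(L+S)=0$ for all $L$ of rank at most $r$ and all $S$ supported in $T$. Under A1–A3, every other nonzero polynomial is almost surely nonzero at $M$.
- A **normal vector** is a nonzero vector $a$ of $d$ clean polynomials such that $a(L)^{\mathsf T}L=0$ whenever $\operatorname{rank}L\le r$.
- A **formula** for $(i,j)\in T$ is a pair of clean polynomials $P,Q$ with $Q\notin I_r$ and $x_{ij}Q-P\in I_r$. Then $L_{ij}=P(M)/Q(M)$ almost surely.

The degree of a vector or pair is the largest degree of its members. R2PCA uses tests of degree $r+1$ and normal vectors of degree $r$. Define

$$\delta(T)=\min\{\deg f:\ 0\ne f\in I_{r-1},\ f\text{ clean}\},\qquad \tau=1+\ln\frac{dn}{r^2},$$

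with $\min\emptyset=\infty$. By Lemma 2 below, every test, normal vector and formula has degree at least $\delta(T)$.

**Theorem 1.** *For every $p\in(0,1]$ there is a $p$-sparse $T$ with*
$$\delta(T)>\frac{p\,r^2}{5000\,\tau}.$$

So tests of degree $O(r)$ can only handle $p=O(\tau/r)$. When $2r\le d,n=O(r)$, the row bound in A4 at $\alpha=1$ is therefore optimal, up to a constant, among all such tests. Extending A4 to $0\le\alpha<1$, with $d,n\ge2r$, requires degree $\Omega(r^{2-\alpha}/\tau)$.

Theorem 1 rests on the following statement, which has no restriction on degree.

**Theorem 2.** *Fix a finite-dimensional linear space $\mathcal F$ of polynomials and an integer $1\le\ell\le\min(d,n)$. Let $T$ contain each position independently with probability $p<1$. Then*
$$\mathbb E\dim\{f\in\mathcal F\cap I_{\ell-1}: f\text{ clean}\}\ \le\ \dim\mathcal F\cdot\Big(\frac{e^2dn}{\ell^2}\Big)^{\ell}(1-p)^{\ell^2/e^2}.$$

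Take $\ell=r+1$ and $p\ge30\tau/r$. A space that contains a clean test with probability at least $1/2$ must then have dimension at least $\frac12e^{pr^2/15}$. For comparison, a single minor is clean with probability $(1-p)^{(r+1)^2}$. Thus the exponent $pr^2$ persists even if we may cancel corrupted variables by arbitrary linear combinations, chosen after seeing $T$.

When the rank exceeds half the dimension, an explicit and much sparser pattern is already hard.

**Theorem 3.** *Let $d=n<2r$ and let $T$ be the diagonal. Then*
$$\delta(T)\ge\frac{(2r-n)^3}{12\,n}.$$

For $n\ge2r$ the diagonal misses an $r\times r$ minor, so $\delta(T)=r$. Hence the degree passes from linear to at least quadratic as the ratio $r/n$ crosses $1/2$.

Both degree bounds have the right order in the following ranges.

**Proposition 1.** *Suppose $T\neq\emptyset$. There is a test, and a formula for each corrupted entry, of degree at most*

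*(a) $32r+40960\,pr^2$, if $T$ is $p$-sparse, $p\le1/40$ and $d,n\ge33r$;*

*(b) $O_\varepsilon(n^2)$, if $d=n$, $T$ is the diagonal, $r\le(1-\varepsilon)n$, and $n$ is large in terms of $\varepsilon>0$.*

## 3 Rank-One Derivatives

Order monomials lexicographically, with $x_{11}>x_{12}>\dots>x_{1n}>x_{21}>\cdots$, and write $\operatorname{lm}f$ for the leading monomial of $f$. The dimension of a space of polynomials equals the number of its distinct leading monomials.

A **chain** is a set of positions that increases strictly in both row and column. We identify it with the product of its variables. The leading monomial of a minor is its main diagonal, which is a chain. The $\ell\times\ell$ minors form a Gröbner basis of $I_{\ell-1}$ [12], so

$$0\neq f\in I_{\ell-1}\ \Longrightarrow\ \operatorname{lm}f\text{ is divisible by a chain of length }\ell.\tag{1}$$

In particular, $\delta(T)\ge r$.

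Write $\partial_{ij}=\partial/\partial x_{ij}$ and $\partial_Z=\sum Z_{ij}\partial_{ij}$. Derivatives and coefficients of a clean polynomial are clean.

**Lemma 1.** *Let $f\in I_\rho$ with $\rho\ge1$. Then $I_{\rho-1}$ contains $\partial_Z^kf$ for every $k$ and every rank-one $Z$. It also contains every coefficient of $f$, viewed as a polynomial in the variables of one row or one column.*

*Proof.* A matrix of rank at most $\rho-1$ has rank at most $\rho$ after we add $tZ$, or change one row or column arbitrarily. So $f$ vanishes identically in these parameters. ∎

**Lemma 2.** *Every test, normal vector and formula has degree at least $\delta(T)$.*

*Proof.* Expand a test in the variables of $T$. For fixed $L$, the entries of $L+S$ in $T$ are arbitrary. So the coefficients are clean elements of $I_r\subset I_{r-1}$, and one of them is nonzero.

For a formula, $Q=\partial_{ij}(x_{ij}Q-P)$ is nonzero and lies in $I_{r-1}$ by Lemma 1.

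For a normal vector, let $\operatorname{rank}L<r$, let $u\in\mathbb R^d$, and take $v$ outside the row space of $L$. For $t\ne0$, the column space of $L+tuv^{\mathsf T}$ contains $u$, so $a(L+tuv^{\mathsf T})^{\mathsf T}u=0$. Letting $t\to0$ gives $a(L)^{\mathsf T}u=0$ for every $u$. Hence the entries of $a$ lie in $I_{r-1}$. ∎

The **width** $w(f)$ is the largest $k$ such that $\partial_Z^kf\ne0$ for some rank-one $Z$. By Lemma 1, we can remove at least $w(f)$ units of degree at the cost of one unit of rank.

Both degree bounds use this trade. For Theorem 1, it moves any polynomial of low degree into a small linear space, to which Theorem 2 applies. For Theorem 3, we show that the width stays large as long as the rank is well above $n/2$.

## 4 More about the Assumptions

The lower bounds make no assumption on how a test is found or how many entries it reads. They allow unlimited computation and full knowledge of $T$, so they apply equally to matrix completion.

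They do not rule out efficient algorithms. A polynomial of high degree can be cheap to evaluate, and methods based on inequalities or limits, such as convex programs, are not covered.

The pattern in Theorem 1 is obtained at random. The factor $\tau$ cannot be dropped altogether. For square matrices with $\log^2n\le r\ll n$, uncorrupted minors survive up to $p$ of order $\log(n/r)/r$ [5].

Theorem 3 lies outside the range of A4, which allows no errors at all when $n<2r$.

## 5 Conclusions

When $d$ and $n$ are large constant multiples of $r$ and $1/r\le p\le1/40$, recovery by formulas from the worst $p$-sparse pattern takes degree $\Theta(pr^2)$. When $r/n$ tends to a constant in $(1/2,1)$, a corrupted diagonal alone takes degree $\Theta(n^2)$. We leave open whether the factor $\tau$ is needed when $p\gg\tau/r$, and whether an explicit pattern attains Theorem 1.

## A Proof of Theorem 1

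We first count the polynomials of small width.

**Lemma 3.** *The polynomials of width at most $m$ and degree at most $D$ form a linear space of dimension at most $\sum_{t\le D}\binom{dm}{t}\binom{nm}{t}$.*

*Proof.* Width at most $m$ means that $(\sum a_ib_j\partial_{ij})^{m+1}f=0$ for all $a,b$, which is a linear condition. Take such an $f\ne0$. View $\operatorname{lm}f$ as a multiset of positions, partially ordered by strict increase in both coordinates.

Suppose it contains an antichain $G_0$ of size $m+1$. Extracting one coefficient in $a,b$ gives
$$\sum_G\frac{\partial^Gf}{G!}=0,$$
where $G$ ranges over the multisets with the same row and column counts as $G_0$.

The only antichain with these counts is $G_0$, because an antichain pairs its rows in increasing order with its columns in decreasing order. Any other $G$ has two comparable positions, and exchanging their columns makes $x^G$ smaller. So $x^{G_0}$ is strictly the smallest of the monomials $x^G$. The monomial $\operatorname{lm}f/x^{G_0}$ therefore appears in the term $G_0$ and in no other term, a contradiction.

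By Dilworth's theorem, $\operatorname{lm}f$ is a product of $m$ chains, some possibly empty. A chain is determined by its row set and its column set. So a leading monomial of degree $t$ is determined by a $t$-subset of $[d]\times[m]$ and a $t$-subset of $[n]\times[m]$. ∎

Now let $D=\lfloor pr^2/(5000\tau)\rfloor$. If $D<r$, the theorem follows from $\delta(\emptyset)\ge r$. So assume $D\ge r$, which implies $pr\ge5000\tau$.

Put $\ell=\lceil r/2\rceil$ and $m=\lfloor4D/r\rfloor$, and let $\mathcal F$ be the space in Lemma 3. Since $D\le dm$ and $D\le nm$,
$$\dim\mathcal F\le\Big(\frac{edm}{D}\cdot\frac{enm}{D}\Big)^D\le\Big(\frac{16e^2dn}{r^2}\Big)^D\le e^{5\tau D}.$$
Similarly, $(e^2dn/\ell^2)^\ell\le e^{5\tau D}$.

**The pattern.** Let $T_0$ contain each position independently with probability $p/8$. By Theorem 2, the probability that some nonzero element of $\mathcal F\cap I_{\ell-1}$ avoids the variables of $T_0$ is at most
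$$\exp\Big(10\tau D-\frac{pr^2}{32e^2}\Big)\le e^{-pr^2/500}<\frac12 .$$

Call a row *heavy* if it has more than $pn$ positions of $T_0$, and a column heavy if it has more than $pd$. By the Chernoff bound, each of these lines is heavy with probability at most $(e/8)^{pr}\le e^{-5000\tau}$. Since $d+n\le2re^{\tau}$, the expected number of heavy lines is at most $r/8$. With probability at least $1/2$, there are at most $r/4$ of them.

Hence we can fix a $T_0$ with at most $r/4$ heavy lines, such that no nonzero element of $\mathcal F\cap I_{\ell-1}$ avoids $T_0$. Obtain $T$ from $T_0$ by deleting all positions in heavy lines. Then $T$ is $p$-sparse.

**The degree.** Suppose that a nonzero $f\in I_{r-1}$ of degree at most $D$ avoids $T$. For each heavy line in turn, replace $f$ by a nonzero coefficient with respect to that line. The result avoids $T_0$.

Next, while $w(f)>m$, replace $f$ by a nonzero $\partial_Z^{w(f)}f$ with $Z$ of rank one. Each such step lowers the degree by more than $4D/r$, so there are fewer than $r/4$ of them.

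We have used Lemma 1 at most $\lfloor r/2\rfloor$ times in total. The final polynomial is therefore a nonzero element of $\mathcal F\cap I_{\ell-1}$ that avoids $T_0$. This is a contradiction, so $\delta(T)\ge D+1$. ∎

## B Proof of Theorem 2

We corrupt positions one at a time and follow the subspace of polynomials that remain clean. We track the dimensions of its spaces of derivatives as well as its own.

Put $z=\ell^2/(e^2dn)\le e^{-2}$. For a finite-dimensional space $W\subset I_{\ell-1}$, define
$$F_k(W)=\mathbb E\dim(\partial_{\xi_1}\cdots\partial_{\xi_k}W),\qquad \Phi(W)=\sum_{k=0}^{\ell-1}z^{-k}F_k(W),$$
where $\xi_1,\xi_2,\dots$ are independent uniform positions. Since $F_k(W)\le F_0(W)=\dim W$,
$$\dim W\le\Phi(W)\le z^{-\ell}\dim W.\tag{2}$$

**Lemma 4.** $F_\ell(W)\ge z^\ell F_0(W)$.

*Proof.* If a chain $C$ divides $\operatorname{lm}f$, then $\partial^Cf$ has leading monomial $\operatorname{lm}f/x^C$. So $\dim\partial^CW$ is at least the number of leading monomials of $W$ divisible by $x^C$. By (1),
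$$\sum_C\dim\partial^CW\ge\dim W,$$
where the sum is over the $\binom d\ell\binom n\ell$ chains of length $\ell$.

The same holds for every ordering of the rows and columns, because $I_{\ell-1}$ is invariant under their permutations. Under a uniformly random ordering, each chain becomes a uniform set of $\ell$ positions in distinct rows and columns. So the average of $\dim\partial^CW$ over all such sets is at least $\dim W/\big(\binom d\ell\binom n\ell\big)$.

Exactly $(\ell!)^2\binom d\ell\binom n\ell$ of the $(dn)^\ell$ sequences $(\xi_1,\dots,\xi_\ell)$ have distinct rows and columns. Hence
$$F_\ell(W)\ge\frac{(\ell!)^2}{(dn)^\ell}\dim W\ge z^\ell\dim W.\qquad∎$$

Now let $\xi$ be a uniform position and put $W_\xi=W\cap\ker\partial_\xi$. Derivatives commute, so
$$\partial_{\xi_1}\cdots\partial_{\xi_k}W_\xi\ \subset\ (\partial_{\xi_1}\cdots\partial_{\xi_k}W)\cap\ker\partial_\xi .$$
Rank–nullity then gives $\mathbb E F_k(W_\xi)\le F_k(W)-F_{k+1}(W)$. Summing with weights $z^{-k}$ and using Lemma 4,
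$$\mathbb E\,\Phi(W_\xi)\le\Phi(W)-z\big(\Phi(W)-F_0(W)+z^{-\ell}F_\ell(W)\big)\le(1-z)\Phi(W).\tag{3}$$

Generate $T$ by drawing $N$ independent uniform positions, where $N$ is Poisson with mean $-dn\ln(1-p)$. Each position is then drawn with probability $p$, independently of the others.

Start from $W=\mathcal F\cap I_{\ell-1}$ and apply (3) once per draw. What remains is the subspace $W_T$ of clean elements. By (2),
$$\mathbb E\dim W_T\le\mathbb E\big[(1-z)^N\big]\,\Phi(W)\le(1-p)^{zdn}z^{-\ell}\dim\mathcal F .\qquad∎$$

## C Proof of Theorem 3

The theorem follows from a bound on width.

**Lemma 5.** *Let $d=n<2k$. If $0\ne f\in I_{k-1}$ involves no diagonal variable, then $w(f)\ge(2k-n)^2/(2n)$.*

To deduce the theorem, take a nonzero clean $f\in I_{r-1}$ and put $u=2r-n$. Repeatedly replace $f$ by a nonzero $\partial_Z^{w(f)}f$ with $Z$ of rank one. By Lemmas 1 and 5, step $j=0,1,\dots$ lowers the degree by at least $(u-2j)^2/(2n)$, as long as $2j<u$. So the original degree is at least
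$$\frac1{2n}\sum_{0\le j<u/2}(u-2j)^2=\frac{u(u+1)(u+2)}{12n}\ge\frac{u^3}{12n}.$$

It remains to prove Lemma 5. We attach a partition to $f$, derive one inequality from each missing diagonal variable, and add up these $n$ inequalities. We may work over $\mathbb C$. Passing to a homogeneous component, we may assume $f$ is homogeneous.

### Standard facts

Let $V_\lambda$ be the irreducible $GL_n$-module indexed by a partition $\lambda$ with at most $n$ parts.

**(F1) Cauchy decomposition** [13]. Under row and column operations, $\mathbb C[X]=\bigoplus_\lambda H_\lambda$, where $H_\lambda\cong V_\lambda\otimes V_\lambda$ consists of forms of degree $|\lambda|$. The module $H_\lambda$ contains the product of the leading principal minors whose sizes are the column lengths of $\lambda$. Moreover, $I_{k-1}=\bigoplus_{\lambda_k>0}H_\lambda$.

**(F2) Branching** [14]. Under the copy of $GL_{n-1}$ that omits index $i$, we have $V_\lambda=\bigoplus_{\mu\prec\lambda}V_\mu$. Here $\mu\prec\lambda$ means $\lambda_a\ge\mu_a\ge\lambda_{a+1}$ for $a<n$, and we set $\mu_n=0$. Thus $\mu$ arises by deleting the bottom boxes of some columns of $\lambda$.

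**(F3) Capelli resolvent identities** [15, Theorem 2.32 and Section 4.1]. Let $E=(E_{ab})$ be the matrix of standard generators of $\mathfrak{gl}_n$ acting on $V_\lambda$, and let $R=(y-n+E)^{-1}$. As rational functions of $y$,
$$R_{ii}\big|_{V_\mu}=\frac{\prod_{a<n}(y-a+\mu_a)}{\prod_{a\le n}(y-a+\lambda_a)},\qquad 1+\sum_iR_{ii}=\prod_{a\le n}\frac{y-a+\lambda_a+1}{y-a+\lambda_a},$$
where $V_\mu$ refers to the branching that omits $i$.

For $g\ne0$, let $\operatorname{sh}(g)$ be the lexicographically largest $\lambda$ whose component $g_\lambda\in H_\lambda$ is nonzero. Since $\lambda$ is the largest weight of $V_\lambda$, this is also the largest vector of row degrees among the monomials of $g(AX)$, for generic $A$. Hence $\operatorname{sh}$ is additive on products. By Cauchy–Binet, the shape of a product of minors is the partition whose column lengths are their sizes.

### Setup

Put $\lambda=\operatorname{sh}(f)$, with column lengths $h_1\ge\dots\ge h_{\lambda_1}$. By (F1), $h_1\ge k$.

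The polynomials of width at most $w(f)$ form an invariant subspace containing $f$, so this subspace contains $H_\lambda$. The product of minors in (F1) has degree $\lambda_1$ in $x_{11}$. Therefore
$$w(f)\ge\lambda_1.\tag{4}$$

For real $y>h_1$, define
$$\varphi_j=1-\frac1{y+j-h_j},\qquad q=\prod_{j=1}^{\lambda_1}\varphi_j .$$
The numbers $\varphi_j$ lie in $(0,1)$ and increase with $j$.

For $\mu\prec\lambda$, let $\psi(\mu)$ be the product of $\varphi_j$ over the columns whose bottom box is not in $\mu$. Telescoping along each row gives
$$\psi(\mu)=\prod_{a\le n}\frac{y-a+\mu_a}{y-a+\lambda_a},\qquad q=\psi(\lambda_2,\dots,\lambda_n).$$

Let $\Psi_i$ act as $\psi(\mu)$ on each $V_\mu$ in the branching that omits $i$. By (F3), $\Psi_i=(y-n)R_{ii}$, and
$$\sum_{i=1}^n\Psi_i=\big((y+\lambda_1)q+n-y\big)\,\mathrm{Id}.\tag{5}$$
Neither side has a pole at $y>h_1$, so (5) holds throughout that range.

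### One missing variable

**Lemma 6.** *Fix $i$, and branch both factors of $H_\lambda$ by omitting $i$. If $f_\lambda$ has a nonzero component in $V_\mu\otimes V_\nu$, then $\psi(\mu)\psi(\nu)\ge q$.*

*Proof.* Permuting rows and columns together, assume $i=n$. The group $GL_{n-1}\times GL_{n-1}$ preserves every $H_\kappa$ and commutes with $\partial_{nn}$. By the density theorem, some element of its group algebra sends $f$ to a highest weight vector $g$ of weight $(\mu,\nu)$ with $g_\lambda\ne0$. Then $g$ is homogeneous, $\operatorname{sh}(g)=\lambda$, and $\partial_{nn}g=0$.

*Step 1: a basis.* By (F2), the highest weight vectors of weight $(\mu,\nu)$ have one dimension for each $\kappa$ with $\mu,\nu\prec\kappa$. These partitions are given by
$$\kappa_a=\max(\mu_a,\nu_a)+t_a,\qquad0\le t_a\le N_a,$$
where $N_1=\infty$ and $N_a=\min(\mu_{a-1},\nu_{a-1})-\max(\mu_a,\nu_a)$ for $2\le a\le n$.

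For each column of $\kappa$, of length $h$, choose an $h\times h$ minor. Its rows are $\{1,\dots,h\}$ if the bottom box of that column lies in $\mu$, and $\{1,\dots,h-1,n\}$ otherwise. Its columns are chosen in the same way using $\nu$.

The product $\pi_t$ of these minors is a highest weight vector of weight $(\mu,\nu)$ and shape $\kappa$. Distinct $t$ give distinct shapes, so the $\pi_t$ form a basis.

Raising $t_a$ by one multiplies $\pi_t$ by
$$v_a=\frac{\det X[\{1,\dots,a-1,n\}]}{\det X[\{1,\dots,a-1\}]},$$
where $X[\cdot]$ denotes a principal submatrix. Note that $\partial_{nn}v_a=1$. Also, $\pi_0$ does not involve $x_{nn}$, since each of its minors omits row $n$ or column $n$.

Thus $g=\pi_0\,G(v_1,\dots,v_n)$, where $G$ is homogeneous and has degree at most $N_a$ in $v_a$. By independence of the $\pi_t$, the equation $\partial_{nn}g=0$ gives $\sum_a\partial G/\partial v_a=0$. From now on, let $t$ be the exponent corresponding to $\kappa=\lambda$. It is the lexicographically largest exponent in $G$.

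*Step 2: a ballot condition.* Fix $b\in[n]$, and let $G_b$ be the coefficient of $v_1^{t_1}\cdots v_{b-1}^{t_{b-1}}$ in $G$. It is obtained by taking leading coefficients successively, so it is annihilated by $\sum_{a\ge b}\partial/\partial v_a$. It is nonzero and homogeneous of degree $\sum_{a\ge b}t_a$. Its degree is $t_b$ in $v_b$, and at most $N_a$ in $v_a$ for $a>b$.

The polynomials of degree at most $N$ in one variable $v$ form an $\mathfrak{sl}_2$-module. Its lowering operator is $d/dv$, and $v^j$ has weight $2j-N$. In a tensor product of such modules, a weight vector killed by the lowering operator has weight at most zero. This is the classical inequality for semi-invariants of binary forms. Applied to $G_b$, it gives
$$\sum_{a\ge b}t_a\le\sum_{a>b}(N_a-t_a).\tag{6}$$

*Step 3: pairing columns.* Call a column of $\lambda$ *kept* if its bottom box lies in both $\mu$ and $\nu$, and *lost* if it lies in neither. There are $t_a$ lost columns of length $a$, and $N_a-t_a$ kept columns of length $a-1$. Among columns of equal length, the kept ones lie to the left of the lost ones.

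So (6) implies that, counting from the left, the $j$th lost column is preceded by the $j$th kept column. This is the bracketing rule familiar from crystal bases. Since the $\varphi_j$ increase and are less than one,
$$\psi(\mu)\psi(\nu)=q\cdot\frac{\prod_{j\text{ lost}}\varphi_j}{\prod_{j\text{ kept}}\varphi_j}\ge q.\qquad∎$$

### Proof of Lemma 5

Give $H_\lambda$ an inner product invariant under unitary row and column operations. For each $i$, the summands $V_\mu\otimes V_\nu$ are orthogonal. Lemma 6 and the AM–GM inequality give
$$\big\langle f_\lambda,(\Psi_i\otimes1+1\otimes\Psi_i)f_\lambda\big\rangle\ge2\sqrt q\,\|f_\lambda\|^2 .$$
Summing over $i$ and using (5), we obtain
$$(y+\lambda_1)q+n-y\ge n\sqrt q\qquad\text{for all }y>h_1.\tag{7}$$

As $y\downarrow h_1$ we have $q\to0$, and as $y\to\infty$ we have $q\to1$. By continuity, some $y>h_1$ satisfies $\sqrt q=n/(2(y+\lambda_1))$. At this $y$, inequality (7) becomes $4(n-y)(y+\lambda_1)\ge n^2$, that is,
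$$4\lambda_1(n-y)\ge(2y-n)^2 .$$
Since $y>k>n/2$, this gives $\lambda_1\ge(2k-n)^2/(2n)$. Together with (4), this proves Lemma 5, and hence Theorem 3. ∎

## D Proof of Proposition 1

This appendix serves only to show that the lower bounds are tight. We find tests by comparing dimensions, as in [9], and turn them into formulas by differentiation.

**From tests to formulas.** Let $(i,j)\in T$. Let $A$ be a set of rows uncorrupted in column $j$, and $B$ a set of columns uncorrupted in row $i$. Suppose the block $A\times B$ has a test, and choose one, $f$, of least degree. As in Lemma 2, we may take $f$ to be clean. Some $\partial_{ab}f$ is nonzero, and by minimality it is not in $I_r$.

Whenever $[Y\mid y]$ has rank at most $r$, we have $f(Y+t\,ye_b^{\mathsf T})=0$ for all $t$. Therefore
$$\sum_{a'\in A}y_{a'}\,\partial_{a'b}f(Y)=0 .$$
Take $Y=L_{A,B}$ and $y=L_{A,j}$, with row $i$ of $L$ substituted for row $a$. Every entry used is uncorrupted except $y_a=L_{ij}$. Solving for it gives a formula of degree at most $\deg f$.

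**Part (a).** Put $k=32r$. Choose any $k$ admissible rows for $A$. For $B$, choose the $k$ admissible columns with the fewest errors in those rows. The block then has $s\le pk^2/(1-p)\le2pk^2\le k^2/20$ errors.

Let $m=\max(1,\lceil20s/k\rceil)\le k$. Let $\mathcal W$ be the span of all products of $m$ minors of the block, allowing the empty minor $1$. The $m$ longest diagonals parallel to the main one contain at least $km-m^2/4\ge3km/4$ positions. Every subset of these is a union of $m$ chains, and so is a leading monomial of $\mathcal W$. Hence $\dim\mathcal W\ge2^{3km/4}$.

For $f\in\mathcal W$, expand $f(L+S)$. Each term is a product of $m$ minors of $L$ of size at most $r$, times a monomial of degree at most $km$ in the $s$ errors. The number of such terms is at most
$$\Big(\frac{ek}r\Big)^{2rm}\binom{km+s}{s}\le(32e)^{km/16}(21e)^{km/20}<2^{0.7km}.$$
So some nonzero $f\in\mathcal W$ is a test. Its degree is at most $km\le k+20s\le32r+40960pr^2$.

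**Part (b).** For the entry $(i,i)$, take $A=B=[n]\setminus\{i\}$ and $k=n-1$. The block has $N=k^2-k$ clean variables, so its clean polynomials of degree at most $D$ have dimension $\binom{D+N}{N}$.

Modulo $I_r$, each is a combination of monomials of degree at most $D$ with no chain of length $r+1$. Such a monomial uses at most $r$ positions on each diagonal, and hence at most $v=k^2-(k-r)^2$ variables. There are at most $2^{k^2}\binom{D+v}{v}$ such monomials.

For large $n$ we have $N-v\ge\varepsilon^2n^2/2$. With $D=\lceil2^{2/\varepsilon^2}\rceil n^2$,
$$\binom{D+N}{N}\Big/\binom{D+v}{v}\ge(D/N)^{N-v}>2^{k^2}.$$
So the block has a test of degree at most $D$. ∎
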